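# Personalization for Every Large Coalition under Bounded Local Noise: Theory, Algorithms, and Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for personalized federated learning usually assume that the population of clients is Gaussian, or consists of a few clusters. We assume nothing about its shape. Each client holds $n$ i.i.d. samples in $\mathbb R^d$ from her own distribution, with covariance at most $\sigma^2I$. Call any $1/K$ share of the population a coalition. For fixed $\alpha>0$, we give one protocol under which every coalition with mean in a known ball has, up to a factor $1+\alpha$ and an additive $O_\alpha(\sigma^2\log K/n)$, the mean squared error of James–Stein shrinkage toward its own exact mean. The protocol needs $n\ge C_\alpha\log K$, or any $n$ for spherical Gaussian samples of known variance, and the ball may have radius up to $2^K\sigma/\sqrt n$. It is interactive and user-level locally private, and each client sends one bit. The number of clients and the running time are polynomial in $K$ and $d$. The leading term and the order of the additive term are optimal. We prove analogous guarantees for linear regression with isotropic features of bounded fourth moment, and for convex losses whose gradients have bounded directional second moments.

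## 1 Introduction

A client with little data gains from collaboration when enough other clients resemble her. She does not know who they are, they may be a small minority, and in high dimension her samples are too noisy to recognize them. Can a private and efficient protocol give her this gain anyway, whatever the remaining clients look like?

Ozkara, Girgis, Data and Diggavi [1] cast personalization as empirical Bayes estimation under privacy and communication constraints. For a spherical Gaussian population of total variance $V$, they shrink each local average toward the global one, following James and Stein [2]. As the number of clients grows, the mean squared error (MSE) tends to
$$\frac{V\nu}{V+\nu},\qquad \nu=\frac{d\sigma^2}{n},\tag{1}$$
where $\nu$ is the MSE of the local average. For mixture populations they propose clustering algorithms, without error bounds.

We show that (1) is attainable, up to small losses, for **all large subpopulations of an arbitrary population at once**, each with its own $V$. The subpopulations are unknown, and they may overlap. The additive loss is of order $\sigma^2\log K/n$ for subpopulations of share $1/K$. To our knowledge, earlier polynomial-time methods that tolerate an unstructured majority pay $\sqrt d$ or a power of $K$ in place of $\log K$, even without privacy.

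A minority of share $1/K$ becomes visible in moments of order $\log K$. Li and Liu [3] showed how to compress such moments by repeated projection when there are only $k$ components, since the relevant matrices then have rank $k$. For an arbitrary population there is no rank bound, and distant clients can dominate every direction. Our main new step is a test that each client applies to herself. It bounds the trace of a $D\times D$ moment matrix by about $\sqrt D$, for every population. This bound takes the place of low rank.

**Contributions.** For fixed $\alpha$, the following protocols are interactive, locally private, and polynomial in $K$ and $d$. They need $n\ge C_\alpha\log K$ samples per client.

- Under bounded local covariance, the server finds a list that approximates the mean of every coalition whose mean lies in a known ball (Theorem 1).
- From this list, the members of each such coalition attain (1), up to a factor $1+\alpha$ and an additive term of optimal order (Theorem 2).
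- Clients compete with every coalition's own best common model in linear regression with isotropic features of bounded fourth moment, again within a known ball (Theorem 3). They also do so for convex losses on a ball, under a second-moment bound on the gradients (Theorem 4).

The exponent of $K$ is polynomial in $1/\alpha$ and very large. We establish what is possible in polynomial time and do not propose a practical method.

**Related Work.**

**Personalized estimation.** Marienwald, Fermanian and Blanchard [4] average over neighbors found by pairwise tests. Such tests resolve squared distances only down to $\sigma^2\sqrt d/n$. Donahue and Kleinberg [5] study when groups of clients prefer to leave a federation.

**Mixtures and batches.** Our repeated projection comes from [3] and its generalization by Diakonikolas and Kane [6]. These works, and the recent polynomial-time algorithms in [7, 8], concern mixtures with a given number of components. For mixtures of $k$ regressions, Kong et al. [9] need some clients with about $\sqrt k$ samples, and [10] reaches $O(\log k)$ samples at quasi-polynomial cost. Jain et al. [11] allow arbitrarily many components and recover those of share $1/K$, using some batches of size about $\sqrt K$. Diakonikolas et al. [12] allow adversarial batches, with batch size $K^\delta$ for any fixed $\delta>0$.

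**List decoding.** Producing a list and choosing from it with a few trusted samples is due to Charikar, Steinhardt and Valiant [13]. With adversarial outliers, statistical query algorithms need $d^{\Omega(t)}$ resources to reach error of order $K^{1/t}$ for a Gaussian mean, for each fixed $t$ [14]. Our protocol is a statistical query algorithm. It avoids this barrier because the other clients, although located arbitrarily, sample independently with bounded covariance.

We also use Gaussian rounding of tensors in the spirit of [15], the sampling lemma of [16], and median-of-means tournaments [17].

**Privacy.** Locally private clustering [18] clusters the points that clients hold. Here the relevant points are hidden by noise of squared length $\nu$. Our only privacy mechanism is one-bit randomized response [19], also used in [1].

**Paper Organization.** Sections 2 and 3 present the results for estimation and learning. Sections 4 and 5 prove them. Appendix A covers privacy.

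## 2 Personalized Estimation

A *population* $\mathbb P$ is a probability distribution over local distributions $Q$ on $\mathbb R^d$. Each client independently draws $Q\sim\mathbb P$ and then $n$ i.i.d. samples from $Q$. She wants to estimate the mean $\theta=\theta(Q)$. We assume only that
$$\operatorname{Cov}(Q)\preceq\sigma^2I\quad\text{for all }Q,\tag{2}$$
with $\sigma>0$ known. This includes the Gaussian and Bernoulli models of [1], and it allows heavy-tailed, client-specific noise.

For an integer $K\ge2$, a *$K$-coalition* is a probability distribution $\mathbb S\le K\mathbb P$. Examples are $\mathbb P$ conditioned on an event of probability at least $1/K$, and any mixture component of weight at least $1/K$. We write
$$\mu_{\mathbb S}=\mathbb E_{\mathbb S}\theta,\qquad V_{\mathbb S}=\mathbb E_{\mathbb S}|\theta-\mu_{\mathbb S}|^2,\qquad \zeta=\sigma\sqrt{\log K/n},$$
and consider coalitions with $V_{\mathbb S}<\infty$.

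Throughout, $\alpha,\epsilon\in(0,1]$. The letter $C$ denotes universal constants, and $C_\alpha$ denotes constants bounded by $(2/\alpha)^C$. Their values may change between occurrences. A protocol is *efficient and private* if:

- it is sequentially interactive and user-level $\epsilon$-locally differentially private (LDP);
- each client sends at most one bit;
- it needs at most $K^{C_\alpha}d^C/\epsilon^2$ clients and $K^{C_\alpha}d^Cn/\epsilon^2$ operations.

The server's broadcasts have polynomial size. We work in real arithmetic, with Gaussian sampling and symmetric eigendecomposition available.

### 2.1 Arbitrary Populations

**Theorem 1.** *Assume (2), let $n\ge C_\alpha\log K$, and fix $R\le2^K\sigma/\sqrt n$. An efficient and private protocol outputs a list $L\ni0$ of at most $K^{C_\alpha}$ points such that, with probability at least $1-e^{-K}$,*
$$\operatorname{dist}(\mu_{\mathbb S},L)\le\alpha\sqrt{V_{\mathbb S}}+C_\alpha\zeta\tag{3}$$
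*simultaneously for all $K$-coalitions with $|\mu_{\mathbb S}|\le R$.*

Each client then personalizes using samples that she withheld from the protocol. Let $\operatorname{MSE}(Q)$ be her expected squared error over these samples, given $Q$ and $L$.

**Theorem 2.** *Under the assumptions of Theorem 1, there is an efficient and private protocol such that, with probability at least $1-e^{-K}$,*
$$\mathbb E_{Q\sim\mathbb S}\operatorname{MSE}(Q)\le(1+\alpha)\frac{V_{\mathbb S}\,\nu}{V_{\mathbb S}+\nu}+C_\alpha\frac{\sigma^2\log K}{n}\tag{4}$$
*simultaneously for all $K$-coalitions with $|\mu_{\mathbb S}|\le R$. In addition, every client always has $\operatorname{MSE}(Q)\le(1+\alpha)\nu+C_\alpha\zeta^2$.*

**Remark 1 (Gaussian samples).** If every $Q$ is $\mathcal N(\theta,\sigma^2I)$, both theorems hold for all $n\ge1$. A client with average $\overline X$ draws standard Gaussian vectors $W_1,\dots,W_{n'}$ and forms $\overline X+\sigma\sqrt{n'/n}\,(W_l-\overline W)$. These vectors are i.i.d. $\mathcal N(\theta,(n'/n)\sigma^2I)$. Thus $n$ can be increased without changing $\sigma^2/n$.

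**Remark 2 (Optimality).** Both terms in (4) are needed, even for Gaussian samples and an estimator that knows $\mathbb P$. If $\theta\sim\mathcal N(0,(V/d)I)$, the Bayes risk is exactly (1).

For the second term, let $\ell=\lfloor\log_2K\rfloor\le d$ and take $\theta$ uniform on $\{\pm\sigma/\sqrt n\}^\ell\times\{0\}^{d-\ell}$. The first $\ell$ coordinates are independent problems, each with Bayes risk $c\sigma^2/n$ for a universal $c>0$. Every atom is a $K$-coalition with $V_{\mathbb S}=0$, and one of them has MSE at least $c\ell\sigma^2/n$.

### 2.2 The Protocol

Fix an accuracy $a\in(0,1/2]$. Let $j$ be the smallest even integer with $2^j\ge K$, so that $j\le3\log_2K$.

**Probes.** A *probe at $(c,r)$* is a vector that a client computes from one block of her samples. Disjoint blocks give probes that are i.i.d. given $Q$. We need the following property.

> **(P)** Every client can form $4j$ probes, each with covariance at most $I$. Their mean $u=u(Q)$ satisfies $|u-(\theta-c)/(4r)|\le a/8$ whenever $|\theta-c|\le3r$.

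For estimation, the probe is $(\text{block average}-c)/(4r)$. Then (P) holds if $n\ge4j$ and $r\ge C\zeta$.

Let $\Phi:(\mathbb R^d)^{\otimes i}\to\mathbb R^D$ be a matrix with orthonormal rows. For $y=(y_1,\dots,y_i)$, define
$$\Phi[y]=\Phi(y_1\otimes\dots\otimes y_i),\qquad M(y)=\Phi\Big(\bigotimes_{l=1}^i(y_ly_l^\top+I)\Big)\Phi^\top .$$
The server estimates every population average below from fresh clients, using Lemma 6.

**Algorithm 1: Directions$(b,\beta)$.** Put $D_0=(16/b)^{8j}$ and start from the $1\times1$ matrix $\Phi=1$.

1. For $i=1,\dots,j$, replace $\Phi$ by $\Phi\otimes I_d$. Then repeat the following *compression* while the number $D$ of rows exceeds $D_0$.
   - **On clients:** split $4i$ probes into $i$-tuples $Y^1,\dots,Y^4$, and compute
   $$Z=\mathbf 1\big\{\operatorname{tr}\big(M(Y^1)M(Y^2)\big)\le2\cdot9^jD\big\}\;\Phi[Y^3]\,\Phi[Y^4]^\top .$$
   - **At the server:** estimate $\Gamma=\mathbb EZ$ by a symmetric $\widehat\Gamma$, with operator-norm error at most $D^{-1/4}$. Replace $\Phi$ by $U^\top\Phi$, where the columns of $U$ are orthonormal eigenvectors for the eigenvalues of $\widehat\Gamma$ above $2D^{-1/4}$. If there are none, stop with an empty output.
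2. Repeat the following $\lceil K^{C/b^{10}}\log(2/\beta)\rceil$ times.
   - Draw independent $g_1,\dots,g_j\sim\mathcal N(0,I)$ and put $\Phi_l=\Phi(g_1\otimes\dots\otimes g_l\otimes\cdot)$.
   - For $l=0,\dots,j-1$, define the positive semidefinite matrix $\Omega_l$ of trace one by $y^\top\Omega_ly=\|\Phi_l(y\otimes\cdot)\|_F^2/\|\Phi_l\|_F^2$. Draw $h\sim\mathcal N(0,\Omega_l)$ and output $h/|h|$.

**Algorithm 2: Refine$(c_0,r,\beta)$.** Put $b=a/8$, $\lambda=b^5/2^{21}$, $J=\lceil(\lambda a)^{-2}\rceil$ and $q=\lceil8/a^2\rceil$. Grow a tree of depth $J$ from the root $c_0$. At an internal node $c$, run Directions$(b,\beta/(2JK^q))$ with probes at $(c,r)$. Create a child $c+\lambda ar\,w$ for each output $w$. Return all nodes.

**Local selection.** For distinct points $c,c'$ of a finite set $\mathcal C$, a client estimates
$$g(c,c')=\Big\langle\theta-\frac{c+c'}2,\ \frac{c'-c}{|c'-c|}\Big\rangle=\frac{|\theta-c|^2-|\theta-c'|^2}{2|c-c'|}$$
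by a median of block means $\widehat g(c,c')$. The rule Select$(\mathcal C)$ returns a minimizer of $\max_{c'\ne c}\widehat g(c,c')$.

**Algorithm 3: The list protocol.** Put $a=(\alpha/1602)^2$, $\beta=ae^{-10K}$ and $\zeta_*=C_\alpha\zeta$. Let $r_t=2^{T-t}\zeta_*$, where $T\ge0$ is minimal with $r_0\ge R/a$. Start from $L_0=\{0\}$. For $t=0,\dots,T$:

1. Let $\mathcal C_t$ be the union of Refine$(c,2r_t,\beta)$ over $c\in L_t$.
2. For each $c\in\mathcal C_t$, estimate to within $1/(4K)$ the probability that a random client's Select$(\mathcal C_t)$ lies within $r_t/8$ of $c$. Call $c$ *popular* if the estimate is at least $1/(2K)$.
3. Let $L_{t+1}$ be a maximal set of popular points with pairwise distances above $r_t/4$.

Output $L=\{0\}\cup\mathcal C_0\cup\dots\cup\mathcal C_T$.

If a compression fails to halve $D$, or some $|L_t|$ exceeds $4K$, the protocol aborts with $L=\{0\}$. Neither happens when the estimates are accurate.

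## 3 Personalized Learning

Now $Q$ is a distribution of labeled examples. Populations and coalitions are defined as before.

### 3.1 Linear Regression

A client observes pairs $(x,y)$ with $y=\langle\theta,x\rangle+\xi$. We assume that $\xi$ is independent of $x$ and that
$$\mathbb Ex=0,\quad\mathbb Exx^\top=I,\quad\sup_{|w|=1}\mathbb E\langle x,w\rangle^4\le H,\quad\mathbb E\xi=0,\quad\mathbb E\xi^2\le\sigma^2,\tag{5}$$
with $H$ and $\sigma$ known. The laws of $x$ and $\xi$ may depend on the client. The excess prediction risk of $\widehat\theta$ is $|\widehat\theta-\theta|^2$, so $\mu_{\mathbb S}$ is the best common model for $\mathbb S$.

**Theorem 3.** *Assume (5), and allow $C_\alpha$ to depend polynomially on $H$. Let $n\ge C_\alpha\log K$ and $R\le2^K\sigma/\sqrt n$. An efficient and private protocol outputs a list with the guarantee of Theorem 1. Given such a list, each client finds, with probability at least $1-1/K$, a model with*
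$$|\widehat\theta-\theta|\le(1+\alpha)|\theta-\mu_{\mathbb S}|+\alpha\sqrt{V_{\mathbb S}}+C_\alpha\zeta$$
*for all $K$-coalitions with $|\mu_{\mathbb S}|\le R$.*

### 3.2 Logistic Regression and Other Convex Losses

Let $\ell(w,z)$ be convex and continuously differentiable in $w$, with values and gradients that clients can evaluate. Assume that every $Q$ satisfies
$$\mathbb E_{z\sim Q}\,\nabla\ell(w,z)\nabla\ell(w,z)^\top\preceq G^2I\qquad\text{for all }|w|\le R.\tag{6}$$
The logistic loss satisfies (6) with $G=1$ whenever $\mathbb Exx^\top\preceq I$, for arbitrary labels. Put $f_Q(w)=\mathbb E_{z\sim Q}[\ell(w,z)-\ell(0,z)]$.

**Theorem 4.** *Assume (6) with $G$ known, and let $n\ge C_\alpha\log K$. There is an efficient and private protocol such that, with probability at least $1-e^{-K}$, the clients' models satisfy*
$$\mathbb E_{Q\sim\mathbb S}\,\mathbb Ef_Q(\widehat\theta)\le\min_{|w|\le R}\mathbb E_{Q\sim\mathbb S}f_Q(w)+\alpha GR$$
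*simultaneously for all $K$-coalitions. The inner expectation is over withheld samples.*

The required $n$ does not depend on $d$, although individual gradients may have length $G\sqrt d$.

### 3.3 Connecting to Existing Methods

**Regularization.** In estimation, $\ell_2$ regularization toward a global model amounts to shrinkage toward $\mu_{\mathbb P}$. Its guarantee (1) is the benchmark in the case $\mathbb S=\mathbb P$ of Theorem 2.

**Clustered FL.** Take any decomposition $\mathbb P=\sum_{l=1}^kp_l\mathbb S_l$ with $|\mu_{\mathbb S_l}|\le R$, and apply Theorem 2 with $K=2kd$. Components of weight below $1/K$ have total mass at most $1/(2d)$, and the last assertion of the theorem covers them. Hence
$$\mathbb E_{\mathbb P}\operatorname{MSE}(Q)\le(1+\alpha)\sum_{l=1}^kp_l\frac{V_{\mathbb S_l}\nu}{V_{\mathbb S_l}+\nu}+C_\alpha\frac{\sigma^2\log(2kd)}n .$$
One run thus competes with all such hard or soft clusterings, without separation. This includes estimation under the discrete and Gaussian mixture priors of [1].

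**Common representations.** Our benchmark uses one shrinkage weight per coalition. We do not claim to match methods that learn a subspace for each coalition.

## 4 Proofs and Additional Details for Personalized Estimation

### 4.1 Compression

The first lemma holds however large the mean $u$ is. This is what lets us control distant clients.

**Lemma 1.** *Let $A\succeq0$ be nonzero, and put $F(y)=y^\top Ay+\operatorname{tr}A$. If $Y$ has mean $u$ and covariance at most $I$, then $\mathbb E[1/F(Y)]\le4/F(u)$.*

*Proof.* The triangle inequality gives $\sqrt{F(u)}\le\sqrt{F(Y)}+|A^{1/2}(Y-u)|$. Since $F(Y)\ge\operatorname{tr}A$,
$$\sqrt{F(u)/F(Y)}\le1+|A^{1/2}(Y-u)|/\sqrt{\operatorname{tr}A}.$$
The last term has second moment at most one, so the left side has second moment at most four. ∎

**Lemma 2.** *Suppose that all clients' probes have covariance at most $I$. In a compression at level $i$, we have $\mathbb E\|Z\|_F^2\le2\cdot144^jD^2$. If $\widehat\Gamma$ has the prescribed accuracy, then:*

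1. *$U$ has at most $D/2$ columns.*
2. *For every $K$-coalition $\mathbb S$ on which $|u|\le1$, the discarded vector $e=(I-UU^\top)\Phi u^{\otimes i}$ satisfies $\mathbb E_{\mathbb S}ee^\top\preceq6KD^{-1/4}I$.*

*Proof.* Fix a local distribution $Q$. Write
$$x=\Phi u^{\otimes i},\qquad M_u=M(u,\dots,u),\qquad N=\operatorname{tr}\big(M(Y^1)M(Y^2)\big).$$
Let $p_Q$ be the probability that $N\le2\cdot9^jD$. Since $M(y)\succeq I$, we have $N>0$.

Fix all but one of the $2i$ probes in $N$, and call the remaining one $y$. Then $N$ is a linear function of $yy^\top+I$, and this linear function is nonnegative on positive semidefinite matrices. So $N$ has the form $F(y)$ of Lemma 1. Replacing the probes by $u$ one at a time gives $\mathbb E[1/N\mid Q]\le16^i/\|M_u\|_F^2$. By Markov's inequality,
$$p_Q\|M_u\|_F^2\le2\cdot144^jD\qquad\text{for every }Q.\tag{7}$$

If $|u|\le1$, a probe $Y$ has $\mathbb E[YY^\top\mid Q]+I\preceq3I$. Thus $\mathbb E[M(Y^1)\mid Q]\preceq3^iI$ and $\mathbb E[N\mid Q]\le9^iD$. It follows that
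$$p_Q\ge1/2\qquad\text{whenever }|u|\le1.\tag{8}$$

Tensor products preserve the order of positive semidefinite matrices, so
$$xx^\top\preceq\mathbb E\big[\Phi[Y^3]\Phi[Y^3]^\top\mid Q\big]\preceq M_u .$$
By independence of the four tuples,
$$\mathbb E[\|Z\|_F^2\mid Q]\le p_Q(\operatorname{tr}M_u)^2\le Dp_Q\|M_u\|_F^2,$$
and (7) gives the second-moment bound. Independence also gives $\Gamma=\mathbb E_{\mathbb P}[p_Qxx^\top]\succeq0$. Since $p_Q|x|^2\le\sqrt{p_Q}\,\|M_u\|_F$, (7) yields
$$\operatorname{tr}\Gamma\le12^j\sqrt{2D}.$$

By Weyl's inequality, each retained eigenvalue corresponds to an eigenvalue of $\Gamma$ above $D^{-1/4}$. There are at most $\sqrt2\cdot12^jD^{3/4}$ of these. This is at most $D/2$, because $D>D_0\ge64\cdot12^{4j}$.

On the discarded subspace, the quadratic form of $\Gamma$ is at most $3D^{-1/4}$. By (8), $\mathbb E_{\mathbb S}xx^\top\preceq2K\Gamma$. Together these prove the second claim. ∎

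### 4.2 Finding a Direction

**Lemma 3.** *Suppose that all clients' probes have covariance at most $I$. Fix a $K$-coalition $\mathbb S$ on which $|u|\le1$, and a unit vector $v$ with $\mathbb E_{\mathbb S}\langle u,v\rangle\ge b>0$. With probability at least $1-\beta$, Directions$(b,\beta)$ outputs a unit vector $w$ with $\langle w,v\rangle\ge\lambda=b^5/2^{21}$.*

*Proof.* By Lemmas 2 and 6, we can make all estimates accurate with probability at least $1-\beta/2$. Assume that they are.

*Step 1: the final $\Phi$ does not annihilate $v^{\otimes j}$.* Let $\mathcal T=\mathbb E_{\mathbb S}u^{\otimes j}$. Then $|\mathcal T|\le1$. As $j$ is even, Jensen's inequality gives $\langle\mathcal T,v^{\otimes j}\rangle\ge b^j$.

At level $i$, track the tensor
$$\mathbb E_{\mathbb S}\big[(\Phi^\top\Phi u^{\otimes i})\otimes u^{\otimes(j-i)}\big].$$
It starts at $\mathcal T$ and ends at $\Phi^\top\Phi\mathcal T$. Passing from $\Phi$ to $\Phi\otimes I$ leaves it unchanged. A compression changes it by a tensor of norm $|\mathbb E_{\mathbb S}[e\otimes u^{\otimes(j-i)}]|$.

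If $\mathbb Eee^\top\preceq sI$, then Cauchy–Schwarz gives $|\mathbb E[eW]|^2\le s\,\mathbb EW^2$ for any scalar random variable $W$. Sum this over the coordinates $W$ of $u^{\otimes(j-i)}$. By Lemma 2, the change has norm at most $\sqrt{6K}D^{-1/8}$.

Within a level, the successive values of $D$ exceed $D_0$ and at least halve. Therefore
$$|\mathcal T-\Phi^\top\Phi\mathcal T|\le\frac{j\sqrt{6K}}{1-2^{-1/8}}D_0^{-1/8}\le30j\,2^{j/2}(b/16)^j\le b^j/2 .$$
So $|\Phi v^{\otimes j}|\ge\langle\Phi\mathcal T,\Phi v^{\otimes j}\rangle\ge b^j/2$. Since $\|\Phi\|_F^2\le D_0$,
$$\frac{|\Phi v^{\otimes j}|}{\|\Phi\|_F}\ge\frac12\Big(\frac{b^5}{2^{16}}\Big)^j.\tag{9}$$

*Step 2: rounding.* Consider one repetition. Put $s_l=\Phi_lv^{\otimes(j-l)}$ and $o_l=|s_l|/\|\Phi_l\|_F\le1$. Write $g_{l+1}=tv+z$ with $z\perp v$. Call step $l$ *good* if
$$t\ge\frac1{2\lambda},\qquad\big\langle s_l,\Phi_l(z\otimes v^{\otimes(j-l-1)})\big\rangle\ge0,\qquad\|\Phi_l(z\otimes\cdot)\|_F\le2\|\Phi_l\|_F .$$
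Given the past, the second condition has probability at least $1/2$ by symmetry. The third fails with probability at most $1/4$ by Markov's inequality. Both are independent of $t$. So all $j$ steps are good with probability at least $\big(\tfrac14\Pr[t\ge1/(2\lambda)]\big)^j$.

In a good step, $|s_{l+1}|\ge t|s_l|$. If also $v^\top\Omega_lv<16\lambda^2$, then
$$\|\Phi_{l+1}\|_F\le(4\lambda t+2)\|\Phi_l\|_F\le8\lambda t\|\Phi_l\|_F,$$
and so $o_{l+1}\ge(2^{18}/b^5)\,o_l$. If this happened at all $j$ steps, (9) would give $o_j\ge4^j/2>1$. Hence, when all steps are good, some $l$ has $v^\top\Omega_lv\ge16\lambda^2$.

For this $l$, the sample $h$ has $\langle h,v\rangle\ge4\lambda$ with probability at least $0.15$, and $|h|>4$ with probability at most $1/16$. So $\langle h/|h|,v\rangle\ge\lambda$ with probability at least $0.08$. One repetition therefore succeeds with probability at least $K^{-C/b^{10}}$, and all repetitions fail with probability at most $\beta/2$. ∎

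**Cost.** The matrix $\Phi$ is never written out. After level $i$ it has the form $\Phi^{(i)}=B_i(\Phi^{(i-1)}\otimes I)$, where $B_i$ has at most $D_0$ rows and $dD_0$ columns. For $d\times d$ matrices $A_l$, the recursion
$$E_0=1,\qquad E_l=B_l(E_{l-1}\otimes A_l)B_l^\top$$
computes $\Phi(A_1\otimes\dots\otimes A_i)\Phi^\top$. The same recursion works during a level, when the last $B_i$ has at most $dD_0$ rows. It yields $M(y)$, $Z$ and the entries of $\Omega_l$.

There are at most $j(1+\log_2d)$ compressions. Each estimates $D^2\le(dD_0)^2$ entries to accuracy $D^{-5/4}$, with second moments bounded by Lemma 2. By Lemma 6, the number of clients is $(dD_0)^C\log(2/\beta)/\epsilon^2$. The number of output vectors does not depend on $d$.

### 4.3 All Coalitions in One Ball

**Lemma 4.** *Assume (P) at scale $r$ for all centers, and let $\beta\le1/2$. Refine$(c_0,r,\beta)$ returns at most $(K\log(2/\beta))^{C_a}$ points. With probability at least $1-\beta$, every $K$-coalition on which $|\theta-c_0|\le r$ has its mean within $2ar$ of one of them.*

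*Proof.* The size bound follows from the depth and branching of the tree.

We first reduce to finitely many coalitions. Each coalition in question has $V_{\mathbb S}\le r^2$. So the average of $q$ independent parameters from $\mathbb S$ lies within $ar/2$ of $\mu_{\mathbb S}$ with probability at least $1/2$. For $q$ draws from $\mathbb P$, this event has probability at least $K^{-q}/2$. These events are disjoint for means more than $ar$ apart. Hence there are at most $2K^q$ representative coalitions whose means approximate all the others to within $ar$.

Fix a representative, with mean $\mu$. We follow a path from the root, where $|\mu-c_0|\le r$. Suppose the current node $c$ has $ar\le|\mu-c|\le r$, and put $v=(\mu-c)/|\mu-c|$. Members of the coalition have $|\theta-c|\le3r$. By (P), they have $|u|\le1$, and $\mathbb E_{\mathbb S}\langle u,v\rangle\ge a/8$.

Apply Lemma 3 conditionally on the past. It supplies $w$ with $\langle w,v\rangle\ge\lambda$, and the corresponding child satisfies
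$$|\mu-c-\lambda arw|^2\le|\mu-c|^2-\lambda^2a^2r^2 .$$
Within $J$ steps, the path reaches a node within $ar$ of $\mu$. A union bound over at most $2JK^q$ uses of Lemma 3 completes the proof. ∎

### 4.4 Local Selection

We recall the median-of-means bound. Suppose that each of $n$ i.i.d. samples gives unbiased estimates of $m$ quantities, with standard deviations at most $s_1,\dots,s_m$. Use $B=\lceil\log_2(mK)\rceil+3\le n$ blocks of size $n_B=\lfloor n/B\rfloor$. Let $\Xi$ be the largest error of the $m$ medians, with the $k$th error divided by $s_k$.

By Chebyshev's inequality and a union bound, $\Pr[\Xi>4t/\sqrt{n_B}]\le m(2t)^{-B}$ for $t\ge1$. Thus
$$\Pr\Big[\Xi^2>\frac{C\log(mK)}n\Big]\le\frac1{8K},\qquad\mathbb E\,\Xi^2\le\frac{C\log(mK)}n.\tag{10}$$

**Lemma 5.** *Suppose that $|\widehat g(c,c')-g(c,c')|\le\delta+\kappa|\theta-(c+c')/2|$ for all pairs, where $\kappa\in[0,1]$. Then $\widehat c=\operatorname{Select}(\mathcal C)$ satisfies*
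$$(1-\kappa)|\widehat c-\theta|\le(1+5\kappa)\operatorname{dist}(\theta,\mathcal C)+4\delta .$$

For estimation, the hypothesis holds with $\kappa=0$ and $\delta=\sigma\Xi$.

*Proof.* Let $c^*$ be a point nearest to $\theta$, at distance $\rho$. If $|c'-c^*|=\Delta$, then
$$\widehat g(c^*,c')\le\min\{0,\rho-\Delta/2\}+\delta+\kappa(\rho+\Delta/2)\le\delta+2\kappa\rho .$$
If $\widehat c\ne c^*$, the selection rule therefore gives $\widehat g(\widehat c,c^*)\le\delta+2\kappa\rho$. Put $s=|\widehat c-\theta|\ge\rho$. Since $|\widehat c-c^*|\le s+\rho$,
$$\frac{s-\rho}2\le g(\widehat c,c^*)\le2\delta+2\kappa\rho+\kappa\,\frac{s+\rho}2 .$$
Rearranging proves the claim. ∎

### 4.5 Proof of Theorem 1

We show that Algorithm 3 achieves (3) for all $\mathbb S\le(K/2)\mathbb P$ with $|\mu_{\mathbb S}|\le R$. The theorem follows by running it with $2K$.

*Choice of constants.* As long as $|L_t|\le4K$, Lemma 4 gives $|\mathcal C_t|\le K^{C_\alpha}$, with a bound that does not depend on $\zeta_*$. We can therefore take the constants in $\zeta_*=C_\alpha\zeta$ and $n\ge C_\alpha\log K$ large enough that (P) holds at all scales $r\ge\zeta_*$. By (10) and Lemma 5, we can also ensure:

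> **(S)** With probability at least $3/4$, a client's Select$(\mathcal C_t)$ lies within $3\operatorname{dist}(\theta,\mathcal C_t)+\zeta_*/200$ of $\theta$.

The bound on $R$ gives $T\le K+\log_2(1/a)+1$. Hence, with probability at least $1-e^{-K}$, all of the at most $4K(T+1)$ calls to Refine succeed and all estimates are accurate. We work on this event.

*The invariant.* Call $x$ *$t$-heavy* if $|x|\le R$ and $\mathbb P(|\theta-x|\le r_t/200)\ge1/K$. We prove by induction that
$$|L_t|\le4K,\qquad\operatorname{dist}(x,L_t)\le r_t\quad\text{for every }t\text{-heavy }x.\tag{11}$$
This holds for $t=0$. Assume it for $t$, write $r=r_t$, and let $x$ be $t$-heavy. The ball $B(x,r/200)$ lies within $2r$ of a point of $L_t$. By Lemma 4,
$$\operatorname{dist}(\mu_{\mathbb S'},\mathcal C_t)\le4ar\quad\text{for every }K\text{-coalition }\mathbb S'\text{ on which }|\theta-x|\le r/200.\tag{12}$$

Apply (12) to $\mathbb P$ conditioned on this ball. Since $4a\le1/200$, some $c_x\in\mathcal C_t$ lies within $r/100$ of $x$. Every client in the ball then has $\operatorname{dist}(\theta,\mathcal C_t)\le3r/200$. By (S), with probability at least $3/4$ she selects a point within $13r/200<r/8$ of $c_x$. So $c_x$ is popular, and
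$$\operatorname{dist}(x,L_{t+1})\le r/100+r/4\le r_{t+1}.$$
Every $(t+1)$-heavy point is $t$-heavy, so this proves the second part of (11).

The balls of radius $r/8$ around the points of $L_{t+1}$ are disjoint. Each contains a random client's selection with probability at least $1/(4K)$. This proves the first part.

*An arbitrary coalition.* Let $\mathbb S\le(K/2)\mathbb P$ have mean $\mu$ and variance $V$, with $|\mu|\le R$. Put $\rho=\sqrt{V/a}$. If $\rho>r_0/200$, then $|\mu|\le ar_0\le200\sqrt{aV}$, and the point $0\in L$ suffices.

Otherwise, let $t\le T$ be the largest index with $\rho\le r_t/200$. Then $r_t\le\max\{400\rho,\zeta_*\}$. Let $\mathbb S'$ be $\mathbb S$ conditioned on $|\theta-\mu|\le\rho$. By Markov's inequality, this removes mass at most $a$. So $\mathbb S'$ is a $K$-coalition and $\mu$ is $t$-heavy. By Cauchy–Schwarz, $|\mu_{\mathbb S'}-\mu|\le2\sqrt{aV}$. Now (12) gives
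$$\operatorname{dist}(\mu,L)\le1602\sqrt{aV}+\zeta_*=\alpha\sqrt V+\zeta_* .$$

*Resources.* There are at most $K^{C_\alpha}$ calls to Directions and $K^{C_\alpha}$ popularity estimates. Section 4.2 and Lemma 6 bound their cost. Each client takes part in at most one use of Lemma 6, which gives the privacy and communication claims. ∎

### 4.6 Proof of Theorem 2

Each client reserves $\lfloor\alpha n/4\rfloor$ samples for Theorem 1, and as many for selection. Let $\overline X$ be the average of the remaining samples. It is unbiased, with MSE at most $(1+\alpha)\nu$.

Let $\Lambda\subset[0,1]$ be a uniform grid of $\lceil1/\alpha\rceil+1$ points that contains both endpoints. The client outputs $\widehat\theta=\operatorname{Select}(\mathcal C)$, where
$$\mathcal C=\{\omega\overline X+(1-\omega)c:\ \omega\in\Lambda,\ c\in L\}.$$
Given $Q$, this set is independent of her selection samples. Lemma 5 gives $|\widehat\theta-\theta|\le\operatorname{dist}(\theta,\mathcal C)+4\sigma\Xi$. Squaring and using (10),
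$$\operatorname{MSE}(Q)\le(1+\alpha)\,\mathbb E\operatorname{dist}(\theta,\mathcal C)^2+C_\alpha\zeta^2 .$$

Fix $c\in L$. Put $s=|\theta-c|^2$, $\varphi(s)=s\nu/(s+\nu)$ and $\omega_*=s/(s+\nu)$. The candidate with weight $\omega$ has MSE at most $1+\alpha$ times
$$\omega^2\nu+(1-\omega)^2s=\varphi(s)+(s+\nu)(\omega-\omega_*)^2 .$$
The grid point nearest to $\omega_*$ has $|\omega-\omega_*|\le\min\{\alpha/2,\omega_*,1-\omega_*\}$. Hence $(\omega-\omega_*)^2\le\alpha\omega_*(1-\omega_*)$, and the last term is at most $\alpha\varphi(s)$. Therefore
$$\operatorname{MSE}(Q)\le(1+\alpha)^3\varphi(|\theta-c|^2)+C_\alpha\zeta^2\qquad\text{for every }c\in L.\tag{13}$$

Given a coalition, choose $c$ as in (3). Then
$$\mathbb E_{\mathbb S}|\theta-c|^2=V_{\mathbb S}+|\mu_{\mathbb S}-c|^2\le(1+2\alpha^2)V_{\mathbb S}+C_\alpha\zeta^2 .$$
The function $\varphi$ is concave, increasing and 1-Lipschitz, with $\varphi(0)=0$. So
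$$\mathbb E_{\mathbb S}\varphi(|\theta-c|^2)\le(1+2\alpha^2)\varphi(V_{\mathbb S})+C_\alpha\zeta^2 .$$
Averaging (13) and replacing $\alpha$ by $\alpha/C$ proves (4). The last assertion follows from (13) and $\varphi\le\nu$. ∎

## 5 Proofs and Additional Details for Personalized Learning

In both proofs, each client uses half of her samples for the protocol and half for her final selection.

### 5.1 Proof of Theorem 3

Section 4.5 used the local model only through (P) and (S), so we verify these.

*Probes.* Put $A=108\sqrt H/a^2$, and let $\psi$ clip to $[-A(\sigma+r),A(\sigma+r)]$. The probe at $(c,r)$ is the block average of
$$\frac{x\,\psi(y-\langle x,c\rangle)}{4r}.$$
For blocks of size $n_0$, its covariance is at most $A^2(\sigma+r)^2I/(16r^2n_0)$, wherever $\theta$ lies. This is at most $I$ when $n\ge C_\alpha\log K$ and $r\ge C_\alpha\zeta$.

Now let $\Delta=\theta-c$ satisfy $|\Delta|\le3r$. By (5), $\mathbb E[x\psi(\xi)]=0$. Hence
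$$\mathbb E[x\psi(\langle x,\Delta\rangle+\xi)]-\Delta=\mathbb E[xW],\qquad W=\psi(\langle x,\Delta\rangle+\xi)-\psi(\xi)-\langle x,\Delta\rangle .$$
As $\psi$ is nondecreasing and 1-Lipschitz, $|W|\le|\langle x,\Delta\rangle|$. Moreover, $W=0$ unless $|\langle x,\Delta\rangle|+|\xi|>A(\sigma+r)$, an event of probability at most $9/A^2$. Isotropy and Cauchy–Schwarz give
$$|\mathbb E[xW]|\le(\mathbb EW^2)^{1/2}\le3r(9H/A^2)^{1/4}=ar/2 .$$
Dividing by $4r$ proves (P).

*Selection.* For a point $z$ and a unit vector $w$, the statistic $(y-\langle x,z\rangle)\langle x,w\rangle$ is unbiased for $\langle\theta-z,w\rangle$. Its variance is at most $\sigma^2+H|\theta-z|^2$. So the error bound in Lemma 5 holds with $\delta=\sigma\Xi$ and $\kappa=\sqrt H\,\Xi$.

For a set of $K^{C_\alpha}$ candidates and $n/\log K$ large enough, (10) gives $\kappa\le\alpha/12$ and $\delta\le C_\alpha\zeta$ with probability at least $1-1/(8K)$. On this event,
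$$|\operatorname{Select}(\mathcal C)-\theta|\le(1+\alpha)\operatorname{dist}(\theta,\mathcal C)+C_\alpha\zeta .$$
This proves (S), and hence (3). Run the protocol with $\alpha/2$ and apply the last inequality to $\mathcal C=L$ to obtain the bound on $\widehat\theta$. ∎

### 5.2 Proof of Theorem 4

Put $a=\alpha/14$ and $N=\lceil a^{-2}\rceil$. At a model $w$, treat a client's gradients $\nabla\ell(w,z)$ as her samples. By (6), their mean has norm at most $G$ and their covariance is at most $G^2I$. So (P) holds at scale $G$, with one sample per probe. By Lemma 4, Refine$(0,G,\beta)$ returns a set that contains, for every $K$-coalition, a vector within $2aG$ of its mean gradient at $w$.

Grow a tree of models of depth $N$ from $w_0=0$. The children of $w$ are the projections of $w-(aR/G)g$ onto the ball of radius $R$, one for each returned vector $g$. Let $L$ be the set of all nodes, so that $|L|\le(K\log(2/\beta))^{C_\alpha}$.

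Choose $\beta=\exp(-K^{A})$, with $A$ a sufficiently large polynomial in $1/\alpha$. Then $|L|\le K^{C_\alpha}$, and all calls succeed with probability at least $1-e^{-K}$.

On this event, fix a coalition $\mathbb S$. Let $w^*$ minimize $f=\mathbb E_{\mathbb S}f_Q$ over the ball. Follow the path on which each $g_t$ is within $2aG$ of the coalition's mean gradient at $w_t$. Then $|g_t|\le2G$. With $\eta=aR/G$,
$$|w_{t+1}-w^*|^2\le|w_t-w^*|^2-2\eta\langle g_t,w_t-w^*\rangle+4\eta^2G^2 .$$
Summing over $t<N$ and using convexity,
$$\min_{t<N}f(w_t)-f(w^*)\le\frac{R^2}{2\eta N}+2\eta G^2+2aG\cdot2R\le7aGR=\alpha GR/2 .$$

Finally, $\ell(w,z)-\ell(0,z)=\int_0^1\langle\nabla\ell(tw,z),w\rangle\,dt$ has second moment at most $G^2R^2$. Each client estimates $f_Q$ on $L$ by medians of means and takes a minimizer $\widehat\theta$. By (10),
$$\mathbb Ef_Q(\widehat\theta)\le\min_{w\in L}f_Q(w)+CGR\sqrt{\log(K|L|)/n}.$$
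The last term is at most $\alpha GR/2$ when $n\ge C_\alpha\log K$. Averaging over $\mathbb S$ completes the proof. ∎

## A Preliminaries on Differential Privacy

In a sequentially interactive protocol, each client speaks at most once, and her message may depend on earlier broadcasts. The protocol is *user-level $\epsilon$-LDP* if, for every history, replacing her whole dataset changes the probability of any message by a factor of at most $e^\epsilon$. Personalized models stay with their owners.

**Lemma 6.** *Let each client compute a real statistic $Z$ with $\mathbb EZ^2\le s$ over the population, and let $0<\tau\le\sqrt s$. Then $\mathbb EZ$ can be estimated to within $\tau$, with probability at least $1-\beta$, from $Cs^2\log(2/\beta)/(\tau^4\epsilon^2)$ clients who each send one $\epsilon$-LDP bit.*

*Proof.* Clip $Z$ to $[-B,B]$ with $B=2s/\tau$, and call the result $Z'$. This changes the mean by at most $s/B=\tau/2$. The client sends a random sign with conditional mean $(Z'/B)\tanh(\epsilon/2)$.

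For any two datasets, the ratio of message probabilities is at most
$$\frac{1+\tanh(\epsilon/2)}{1-\tanh(\epsilon/2)}=e^\epsilon .$$
In particular, privacy holds whether or not the statistical assumptions do. The server multiplies the average sign by $B/\tanh(\epsilon/2)$, and Hoeffding's inequality gives the stated accuracy. ∎
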